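# Simultaneous Blind Extraction of Dependent Sources: An Error Bound for the Minimum Entropy Contrast

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cruces-Alvarez, Cichocki and Amari proved that a weighted sum of non-Gaussianity indexes is a contrast for extracting $P$ out of $N$ independent sources. In this letter, the independence hypothesis is removed for the minimum entropy index. The sources are assumed uncorrelated. The desired ones must have finite negentropies, which exceed the negentropy of every projection of the remaining sources conditioned on the desired ones. We bound the squared extraction error by a multiple of the mutual information among the desired sources and the block of remaining ones. The multiple does not depend on $P$ or $N$, tied indexes are allowed, and no smoothness or higher moments are needed. For bounded negentropies the order of the bound is optimal. Examples also show that the conditional threshold cannot be lowered and that the kurtosis index has no such bound.**

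***Index Terms*—Contrast functions, dependent sources, entropy power inequality, mutual information, simultaneous blind signal extraction.**

## I. Introduction

BLIND SIGNAL extraction (BSE) seeks a few signals of interest in a linear mixture of many. Its usual justification is that all the sources are independent. In large sensor arrays this is doubtful: the desired signals may be only nearly independent, and little is known about the others.

Contrasts for one source [2] and for all the sources [3] were joined in [1, Th. 1], which treats any number of independent sources; see also [4]. Particular dependent models were studied in [5]. Recently, a quantitative margin was obtained for a Wasserstein contrast, for independent and strongly log-concave sources [6].

For the minimum entropy (ME) index, the theorem of [1] rests on the entropy power inequality. With independent summands, stability of this inequality is known under a spectral gap or log-concavity [7], [8], and in total variation without such hypotheses [9]. Versions for dependent summands appear in [10], [11]. Others follow from the entropic Brascamp–Lieb inequalities [12], and Hellinger stability for a fixed Brascamp–Lieb datum is proved in [13]. Extraction needs an estimate that tolerates dependence, separates sources of equal entropy, and is uniform over all separating matrices and dimensions. We prove such an estimate here.

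Let $\mathbf S=[S_1,\dots,S_N]^T$ have zero mean and covariance $\mathbf I_N$. After prewhitening, the observations are $\mathbf X=\mathbf{AS}$ with $\mathbf A$ orthogonal. A semi-orthogonal $P\times N$ matrix $\mathbf U$ gives the outputs

$$\mathbf Y=\mathbf{UX}=\mathbf{GS},\qquad \mathbf{GG}^T=\mathbf I_P. \tag{1}$$

The desired sources form $\mathbf S_{[P]}=[S_1,\dots,S_P]^T$. The others form the *background* $\mathbf R$, whose components need not be independent.

We write $h$, $I$ and $D$ for differential entropy, mutual information and relative entropy. The variable $Z$ is standard Gaussian, with law $\gamma$ and density $\phi$. The $\mathcal N(0,t\mathbf I)$ density is $\phi_t$, and $\mu_t=\mu*\phi_t$ for a law $\mu$. The score of a density is the gradient of its logarithm. The letters $c,C$ denote positive absolute constants that may change between lines.

## II. Criterion for Simultaneous BSE of Dependent Sources

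The ME index of a normalized variable is its negentropy $\psi(Y)=\frac12\log(2\pi e)-h(Y)$. Given $d_1\ge\dots\ge d_P>0$, put

$$\Psi(\mathbf G)=\sum_{i=1}^Pd_i\psi(Y_i),\qquad \psi_j=\psi(S_j),\qquad \Psi^*=\sum_{i=1}^Pd_i\psi_i. \tag{2}$$

We describe the sources by the following *quantities*.

1) The dependence, which ignores any dependence inside $\mathbf R$, is
$$\varepsilon=D\big(P_{\mathbf S}\,\|\,P_{S_1}\otimes\dots\otimes P_{S_P}\otimes P_{\mathbf R}\big)=\sum_{k=1}^PI(S_k;\mathbf R,S_1,\dots,S_{k-1}).$$

2) With $T$ ranging over the projections $\mathbf v^T\mathbf R$, $|\mathbf v|=1$, let
$$\kappa=\psi_P-\sup_T\{\psi(T)+I(T;\mathbf S_{[P]})\},\qquad \iota=\sup_TI(T;\mathbf S_{[P]})\le\varepsilon.$$
The expression in braces is the conditional negentropy of $T$ given the desired sources.

3) If $S$ has density $p$, let $H(S)=\inf_q\|\sqrt p-\sqrt q\|_2$, where $q$ ranges over all Gaussian densities. Put $H=\min_{j\le P}H(S_j)$.

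These are combined in the margin

$$\theta=\min\{\kappa,\ H^2,\ \kappa H^2/\iota\}. \tag{3}$$

Thus $\theta=\min\{\kappa,H^2\}$ when $\varepsilon\le\kappa$. For $P=N$ we set $\theta=H^2$, and all conditions and terms involving $\mathbf R$ are omitted. The mixing error and the ordering error are

$$\mathcal M=\sum_{i=1}^Pd_i\Big(1-\sum_{j=1}^PG_{ij}^4\Big),\qquad 
\mathcal O=\sum_{k=1}^{P-1}(d_k-d_{k+1})(\psi_k-\psi_{k+1})\sum_{i\le k<j}G_{ij}^2.$$

*Theorem 1:* Suppose that $\infty>\psi_1\ge\dots\ge\psi_P>0$, $\varepsilon<\infty$ and $\kappa>0$. Then $\theta>0$, and every semi-orthogonal $\mathbf G$ satisfies

$$\mathcal O+c\,\theta\,\mathcal M\ \le\ \Psi^*-\Psi(\mathbf G)+C\,(1+\psi_1)\,d_1\frac{\varepsilon}{\theta}. \tag{4}$$

*Proof:* The Gaussian family is closed in the Hellinger metric, so $H>0$ and $\theta>0$. We follow the heat flow, as in Stam's proof of the entropy power inequality [14].

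*Step 1: Three tools.* The first is the relative de Bruijn identity [15]. For laws $\mu,\nu$ on $\mathbb R^n$ with finite second moments, and $t_0\ge0$,

$$D(\mu_{t_0}\|\nu_{t_0})=\frac12\int_{t_0}^\infty\!\!\int|\nabla\log\mu_t-\nabla\log\nu_t|^2\,d\mu_t\,dt. \tag{5}$$

In particular, $2\psi(Y)=\int_0^\infty[J(Y+\sqrt tZ)-(1+t)^{-1}]\,dt$, where $J$ is the Fisher information.

The second is a Hermite estimate of the kind introduced by Brown [16]. Let $\operatorname{dist}(f)$ be the $L^2(\gamma)$ distance from $f$ to the affine functions. For a unit vector $\mathbf g$, independent standard Gaussians $Z_j$, and $f,f_j\in L^2(\gamma)$,

$$E\Big[\sum_jg_jf_j(Z_j)-f(\mathbf g^T\mathbf Z)\Big]^2\ge\sum_jg_j^2(1-g_j^2)\operatorname{dist}(f_j)^2. \tag{6}$$

Indeed, let $c_{jk}$ be the orthonormal Hermite coefficients of $f_j$. Minimizing over the coefficient of $f$ shows that degree $k$ contributes at least $\sum_jg_j^2c_{jk}^2-(\sum_jg_j^{k+1}c_{jk})^2$. For $k\ge2$, Cauchy–Schwarz bounds the subtracted term by $\sum_jg_j^4c_{jk}^2$. Summation over $k\ge2$ gives (6).

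For the third, let $m_t$ be the score of $S+\sqrt tZ$, and define

$$Q(x)=\int_0^\infty\operatorname{dist}\big(m_t(x+\sqrt t\,\cdot)\big)^2dt,\qquad \Delta(S)=E\,Q(S). \tag{7}$$

Theorem 2, proved independently in Section III, states that $\Delta(S)\ge cH(S)^2$.

*Step 2: One output.* Write $Y_i=\mathbf a_i^T\mathbf S_{[P]}+s_iT_i$, where $|\mathbf a_i|^2+s_i^2=1$ and $T_i$ is a unit projection of $\mathbf R$. We drop $i$ for the moment. A tilde indicates that $\mathbf S$ is replaced by $\mathbf S+\sqrt t\,\mathbf Z$. Norms and inner products of random variables are those of $L^2$.

Let $m_j$, $n$ and $\rho_Y$ be the scores of $\tilde S_j$, $\tilde T$ and $\tilde Y$, evaluated at these variables. For $j\le P$, let $m_j+e_j$ be the $j$th component of the score of $\tilde{\mathbf S}$. The score of $\boldsymbol\xi=(\tilde{\mathbf S}_{[P]},\tilde T)$ then has the form $(\mathbf m+E[\mathbf e|\boldsymbol\xi],\ n+e_T)$. Applying (5) to joint and product laws gives

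$$\int_0^\infty\sum_{j\le P}\|e_j\|^2dt\le2\varepsilon,\qquad \int_0^\infty\|e_T\|^2dt\le2I(T;\mathbf S_{[P]}). \tag{8}$$

Put
$$L=\mathbf a^T\mathbf m+sn,\qquad K=\mathbf a^TE[\mathbf e|\boldsymbol\xi]+se_T,\qquad V=L-\rho_Y,$$
and $\bar J=\sum_ja_j^2J(\tilde S_j)+s^2J(\tilde T)$.

Conditioned on one coordinate of $\boldsymbol\xi$, the matching component of its score has the marginal score as mean, and the other components have mean zero. Hence $\langle L,L+K\rangle=\bar J$. Also $\rho_Y=E[L+K|\tilde Y]$, so $\|V+K\|^2=\|L+K\|^2-J(\tilde Y)$. These two identities give

$$\bar J-J(\tilde Y)=\|V\|^2+2\langle V,\mathbf a^T\mathbf e\rangle+2s\langle V,e_T\rangle+\Gamma, \tag{9}$$

where we used that $V$ is a function of $\boldsymbol\xi$, and

$$\Gamma=\|L\|^2-\bar J=\sum_{j\ne k}a_ja_k\langle m_j,m_k\rangle+2s\langle\mathbf a^T\mathbf m,n\rangle.$$

Score correlations of this type also occur in [10]. Set $\eta=\kappa/(\kappa+2\iota)$, or $\eta=1$ if $P=N$. Since $1-(1+\eta)^{-1}\ge\eta/2$, identity (9) implies

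$$\bar J-J(\tilde Y)\ge\frac\eta4\|V\|^2-\frac4\eta\|\mathbf a^T\mathbf e\|^2-(1+\eta)s^2\|e_T\|^2+\Gamma. \tag{10}$$

The added noises are independent, whatever the law of $\mathbf S$. We may therefore apply (6) conditionally on $\mathbf S$, obtaining

$$\int_0^\infty\|V\|^2dt\ge\sum_{j\le P}a_j^2(1-a_j^2)\Delta(S_j)\ge cH^2\sum_{j\le P}a_j^2(1-a_j^2). \tag{11}$$

*Step 3: The score correlations.* To avoid a factor $P$, we bound all the $\Gamma_i$ together. Write $\langle\cdot,\cdot\rangle_*=\int_0^\infty\langle\cdot,\cdot\rangle\,dt$, with norm $\|\cdot\|_*$.

By independence of the noises, $m_j$ and $n$ may be replaced in $\Gamma$ by $\bar m_j=E[m_j|S_j]$ and $\bar n=E[n|T]$. Identity (5) gives $\|m_j+\tilde S_j/(1+t)\|_*^2=2\psi_j$, while $\|S_j/(1+t)\|_*=1$. The same argument applies to $T$, so

$$\|\bar m_j\|_*,\ \|\bar n\|_*\le B:=1+\sqrt{2\psi_1}.$$

Let $\zeta_k=E[\bar m_k|\mathbf R,S_1,\dots,S_{k-1}]$. Apply (5) to the corresponding conditional law of $S_k$ and to its marginal law. The conditional score has conditional mean zero. Jensen's inequality and summation over $k$ thus give

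$$\sum_{k\le P}\|\zeta_k\|_*^2\le2\varepsilon. \tag{12}$$

Let $\mathbf W$ be the off-diagonal part of $\sum_id_i\mathbf a_i\mathbf a_i^T$. This sum and its diagonal both lie between $\mathbf 0$ and $d_1\mathbf I$, so $\|\mathbf W\|_{\rm op}\le d_1$. The sum is also a block of $\mathbf G^T\operatorname{diag}(d_i)\mathbf G$, whence

$$\|\mathbf W\|_F^2\le\sum_id_i^2-\sum_{j\le P}\Big(\sum_id_iG_{ij}^2\Big)^2\le d_1\mathcal M.$$

For $j<k$ we have
$$\langle\bar m_j,\bar m_k\rangle_*=\langle\bar m_j-\zeta_j,\zeta_k\rangle_*+\langle\zeta_j,\zeta_k\rangle_*.$$
The martingale differences $\bar m_j-\zeta_j$ are orthogonal and have norms at most $B$. By Cauchy–Schwarz and (12),

$$\Big|\sum_{j\ne k}W_{jk}\langle\bar m_j,\bar m_k\rangle_*\Big|\le2B\sqrt{d_1\varepsilon\mathcal M}+2d_1\varepsilon.$$

Next, $\bar n_i$ is a function of $\mathbf R$, so $\langle\bar m_k,\bar n_i\rangle_*=\langle\zeta_k,\bar n_i\rangle_*$. Using $\sum_i\mathbf a_i\mathbf a_i^T\preceq\mathbf I$ and $\sum_id_is_i^2\le\mathcal M$, we get

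$$\Big|2\sum_id_is_i\langle\mathbf a_i^T\boldsymbol\zeta,\bar n_i\rangle_*\Big|\le2B\sqrt{2d_1\varepsilon\mathcal M}.$$

Therefore

$$\Big|\sum_id_i\int_0^\infty\Gamma_i\,dt\Big|\le6B\sqrt{d_1\varepsilon\mathcal M}+2d_1\varepsilon. \tag{13}$$

*Step 4: Summation.* The choice of $\eta$ ensures that
$$\psi(T)+(1+\eta)I(T;\mathbf S_{[P]})\le\psi_P-\kappa/2,\qquad \eta H^2\ge\theta/3.$$
Moreover, $s_i^2+\sum_{j\le P}G_{ij}^2(1-G_{ij}^2)=1-\sum_{j\le P}G_{ij}^4$. Integrate (10), sum with weights $d_i/2$, and use (8), (11) and (13). This shows that $\Psi(\mathbf G)$ is finite and that

$$\Psi(\mathbf G)\le\sum_id_i\Big(\sum_{j\le P}G_{ij}^2\psi_j+s_i^2\psi_P\Big)-c\theta\mathcal M+\frac{5d_1\varepsilon}\eta+3B\sqrt{d_1\varepsilon\mathcal M}. \tag{14}$$

With $d_{P+1}=0$, summation by parts shows that the first sum equals

$$\Psi^*-\sum_{k\le P}\sum_{l<P}(d_k-d_{k+1})(\psi_l-\psi_{l+1})\Big[\min(k,l)-\sum_{i\le k,\,j\le l}G_{ij}^2\Big].$$

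Each bracket is nonnegative, which is the majorization used in [1]. The terms with $k=l$ add up to $\mathcal O$.

Finally, $H^2\le2$ gives $1/\eta\le6/\theta$. The last term of (14) is at most $c\theta\mathcal M/2+CB^2d_1\varepsilon/\theta$, and $B^2\le4(1+\psi_1)$. This proves (4). □

*Corollary 1:* Under the hypotheses of Theorem 1, suppose that $\Psi(\mathbf G)\ge\Psi^*-\delta$ with $\delta\ge0$. Then some signed permutation matrix $\boldsymbol\Pi$ satisfies

$$\|\mathbf G-[\boldsymbol\Pi,\mathbf 0]\|_F^2\le\frac C{d_P}\Big(\frac\delta\theta+(1+\psi_1)\frac{d_1\varepsilon}{\theta^2}\Big). \tag{15}$$

Every global maximizer satisfies this bound with $\delta=0$.

*Proof:* Let $\mu_i=1-\sum_{j\le P}G_{ij}^4\ge1-\max_{j\le P}G_{ij}^2$. The rows in which this maximum exceeds $1/2$ attain it in distinct columns. Each is within squared distance $2\mu_i$ of the corresponding signed unit vector. Assign the other rows to the unused columns, with favorable signs, at a cost of at most $2\le4\mu_i$ each. The total is at most $4\mathcal M/d_P$, and (4) applies. □

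For independent sources ordered as in [1], we have $\varepsilon=0$ and $\kappa=\psi_P-\psi_{P+1}$. Then (4) forces $\mathcal M=\mathcal O=0$ at a global maximum. With strictly decreasing weights, this is [1, Th. 1] for the ME index, including the case of ties.

## III. Stability Analysis of the Score

The functional $\Delta$ measures how far the score is from being affine, locally and at all scales, in the manner of Dorronsoro's square function [17]. It was obtained in (11) from the independence of the noise alone. A lower bound on the entropy gain of independent sums would not suffice there, so we estimate $\Delta$ itself.

*Theorem 2:* Every $S$ with a density $p$ and finite variance satisfies $\Delta(S)\ge cH(S)^2$.

*Proof:* Both sides are invariant under affine changes of $S$. We may assume $\Delta=\Delta(S)<\infty$. Define

$$u_t(y)=m_t(y)+\frac y{1+t},\qquad F(x)=\int_0^\infty Eu_t(x+\sqrt tZ)^2dt,\qquad\Phi=\min(F,1).$$

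Thus $u_t$ is the difference between the scores of $p_t$ and $\gamma_t$. Relative entropy dominates squared Hellinger distance. Together with (5) and the triangle inequality, this gives

$$\|\sqrt{p_{t_0}}-\sqrt{\gamma_{t_0}}\|_2^2\le6\min\{D(\nu_{t_0}\|p_{t_0}),D(\nu_{t_0}\|\gamma_{t_0})\}+2\int_{t_0}^\infty\!\!\int u_t^2\,d\nu_t\,dt \tag{16}$$

for every law $\nu$ of finite variance and every $t_0\ge0$.

*Step 1: Propagation across scales.* Fix $x$ with $Q(x)<\infty$. Put $t=e^\tau$ and

$$w(\tau,z)=\sqrt t\,u_t(x+\sqrt tz),\qquad k(\tau)=\frac{\sqrt t}{1+t},\qquad\lambda=k'/k.$$

With $r(\tau)=\operatorname{dist}(w(\tau,\cdot))$ we have $\int r^2d\tau=Q(x)$. The heat equation gives $\partial_tm_t=\frac12m_t''+m_tm_t'$, which becomes

$$w_\tau=\lambda(w+zw_z)-xk\,w_z+\tfrac12w_{zz}+ww_z. \tag{17}$$

Fix a smooth even probability density $\chi$ supported in $(-1,1)$. Write $w=\alpha+\beta z+q$, with $q$ orthogonal to $1$ and $z$ in $L^2(\chi)$, and set $b=|\alpha|+|\beta|$. This projection onto the affine functions is bounded on $L^2(\gamma)$. Hence $\|q\|_{L^2(\gamma)}\le Cr$ and

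$$F(x)\le C\Big(Q(x)+\int b^2d\tau\Big). \tag{18}$$

Project (17) in $L^2(\chi)$, moving the derivatives of $q$ and $q^2$ onto the weight by integration by parts. We obtain

$$\alpha'=\lambda\alpha-xk\beta+E_1,\qquad\beta'=2\lambda\beta+E_2,\qquad|E_1|+|E_2|\le C\big[(1+|x|k)r+r^2+b^2\big].$$

Let $\mathcal I$ be a half-line with endpoint $\tau_0$. Choose $\Lambda\ge\sup_{\mathcal I}|x|k$, with $\Lambda\ge1+e^{\tau_0}$ for a left half-line and $\Lambda\ge1+e^{-\tau_0}$ for a right one. Then $k(\tau)/k(\sigma)\le\Lambda e^{-|\tau-\sigma|/2}$ whenever $\sigma$ lies between $\tau_0$ and $\tau\in\mathcal I$. Variation of constants, first for $\beta$ and then for $\alpha$, yields

$$b(\tau)\le C\Lambda^5\Big[e^{-|\tau-\tau_0|/2}b(\tau_0)+\Big|\int_{\tau_0}^\tau e^{-|\tau-\sigma|/2}(r+r^2+b^2)\,d\sigma\Big|\Big].$$

Let $\omega^2=b(\tau_0)^2+Q(x)$, and let $y(\tau)$ be the $L^2$ norm of $b$ between $\tau_0$ and $\tau$. Young's convolution inequality gives $y\le C\Lambda^5(\omega+\omega^2+y^2)$. Since $y$ is continuous and starts at zero, $y\le C\Lambda^5\omega$ throughout $\mathcal I$ if $\omega\le c\Lambda^{-10}$. Consequently, for every $\omega$,

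$$\min\Big\{1,\int_{\mathcal I}b^2d\tau\Big\}\le C\Lambda^{20}\big(b(\tau_0)^2+Q(x)\big). \tag{19}$$

Now suppose that $\ell=|x-x'|>0$ and $\ell(|x|+|x'|)\le L$, where $L\ge1$. For $t\ge\ell^2$, the interval $x\pm\sqrt t$ lies in $x'\pm2\sqrt t$. Thus $\int_{t\ge\ell^2}b^2d\tau\le CF(x')$, and $b(\tau_0)^2\le CF(x')$ for some $e^{\tau_0}\in[\ell^2,2\ell^2]$. Apply (19) on the left half-line with $\Lambda=3L$, and then (18):

$$\Phi(x)\le CL^{20}\big(Q(x)+\Phi(x')\big)\quad\text{if }|x-x'|(|x|+|x'|)\le L. \tag{20}$$

*Step 2: A base point.* Until Step 5, assume $H(S)<\delta_0$, where $\delta_0$ is a small absolute constant chosen last. Rescale so that $\|\sqrt p-\sqrt\phi\|_2\le\delta_0$. Then $p([-1,1])\ge1/2$, so $Q(x_0)\le2\Delta$ for some $|x_0|\le1$.

The functions $p_1-\gamma_1$ and $p_1'-\gamma_1'$ are uniformly $O(\delta_0)$. Hence $m_1(y)=-y/2+O(\delta_0)$ on $[-2,2]$. The $\chi$-projection of $m_1(x_0+z)$ therefore equals $-(x_0+z-a)/(1+\sigma^2)$, with $|a|+|\sigma-1|\le C\delta_0$.

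Replace $S$ by $(S-a)/\sigma$, and transform $x_0$ accordingly. Now $|x_0|\le2$, and at this point $b(\tau_0)=0$ for $e^{\tau_0}=\sigma^{-2}\in[1/2,2]$. Using (19) on both half-lines gives

$$\Phi(x_0)\le C\Delta,\qquad\text{while}\qquad H(S)\le\delta:=\|\sqrt p-\sqrt\phi\|_2\le C\delta_0. \tag{21}$$

We shall prove $\delta^2\le C\Delta$, assuming $\delta>0$.

*Step 3: The central region.* Define $s>0$ by $\phi(s)/s=4\delta^2$; it is large when $\delta_0$ is small. Every set $A$ satisfies $|\sqrt{p(A)}-\sqrt{\gamma(A)}|\le\delta$. Hence, for every interval $A\subset[-s,s]$ of length at least $1/s$,

$$\gamma(A)\ge4\delta^2,\qquad\tfrac14\gamma(A)\le p(A)\le\tfrac94\gamma(A). \tag{22}$$

For $L\ge2$, let $A_n=\{x\ge0:nL\le x^2<(n+1)L\}$. The substitution $v=x^2$ shows that $\gamma(A_{n+1})\le e^{-L/2}\gamma(A_n)$. Let $n_*$ be the last index with $(n_*+1)L\le s^2$. Then (22) holds for $A_0,\dots,A_{n_*}$.

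Put $f_n=\int_{A_n}\Phi\,dp$. Averaging (20) over $x'\in A_n$ and integrating over $x\in A_{n+1}$ gives

$$f_{n+1}\le CL^{20}\Big(\int_{A_{n+1}}Q\,dp+9e^{-L/2}f_n\Big),\qquad n<n_*.$$

Fix $L$ so that the coefficient of $f_n$ is at most $1/2$. By (20) and (21), $f_0\le C\Delta$. Hence $\sum_{n\le n_*}f_n\le C\Delta$.

For $M\ge0$, consider the remaining positive points with $x^2\le s^2+M$. Their $p$-measure is at most $2\gamma(A_{n_*})+2\delta^2\le10\,p(A_{n_*})$. Compare them with $A_{n_*}$ by (20), with parameter $M+2L$. The negative axis is treated in the same way, and we conclude that

$$\int_{x^2\le s^2+M}\Phi\,dp\le C_M\Delta, \tag{23}$$

where $C_M$ depends only on $M$. Let $\Omega_M=\{x:x^2\le s^2+M,\ F(x)\le1\}$. We may assume $\Delta\le\delta^2$ and $C_0\Delta\le\delta^2/2$, since otherwise $\delta^2\le C\Delta$ already holds.

*Step 4: The tails.* Let $s'=s-2/s$, and let $\nu$ be $\gamma$ conditioned on $[-s',s']$. Partition the line into cells of length $1/s$. By (22) and (23), each cell $A\subset[-s,s]$ has $p(A\cap\Omega_0)\ge\gamma(A)/8$.

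If a cell $A$ meets $[-s',s']$, both its neighbors lie in $[-s,s]$ and have Gaussian mass comparable to $\gamma(A)$. Given $y$ and $t\ge s^{-2}$, one neighbor $A'$ satisfies $\phi_t(y-x)\le C\phi_t(y-x')$ for all $x\in A$, $x'\in A'$. Indeed, take the neighbor toward $y$, or either one if $y$ lies in these three cells. Summing over the cells gives $\nu_t\le C(p1_{\Omega_0})*\phi_t$. Therefore

$$\int_{s^{-2}}^\infty\!\int u_t^2\,d\nu_t\,dt\le C\int_{\Omega_0}F\,dp\le C\Delta. \tag{24}$$

Take $1\le M\le s^2$ and $t_0=M/s^2$. With $Z'$ an independent copy of $Z$, let
$$\pi(y)=\Pr(|Z|>s'\mid Z+\sqrt{t_0}Z'=y).$$
Under $\gamma_{t_0}$ we have $E\pi\le C\delta^2$, and $\nu_{t_0}/\gamma_{t_0}=(1-\pi)/(1-E\pi)$. Bounding relative entropy by the chi-square divergence gives

$$D(\nu_{t_0}\|\gamma_{t_0})\le4E\pi^2=4\Pr(|Z_1|>s',|Z_2|>s'),$$

where $Z_1,Z_2$ are jointly Gaussian and standard, with correlation $1/(1+t_0)$. On this event one of $|Z_1\pm Z_2|$ exceeds $2s'$. Its probability is thus at most $2\Pr(Z^2>s'^2(1+t_0/3))$. Since $\Pr(Z^2>a+v)\le e^{-v/2}\Pr(Z^2>a)$ for $a,v\ge0$, this is at most $Ce^{-M/12}\delta^2$. Now (16) and (24) imply

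$$\|\sqrt{p_{t_0}}-\sqrt{\gamma_{t_0}}\|_2^2\le Ce^{-M/12}\delta^2+C\Delta.$$

Let $A=\{x^2>s^2+3M\}$. Symmetry of the noise gives $p(A)\le2p_{t_0}(A)$. Also $\gamma_{t_0}(A)\le\Pr(Z^2>s^2+M)\le8e^{-M/2}\delta^2$. It follows that

$$p(x^2>s^2+3M)\le Ce^{-M/12}\delta^2+C\Delta. \tag{25}$$

*Step 5: Conclusion.* By (23) and (25),
$$v:=p(\Omega_{3M}^c)\le Ce^{-M/12}\delta^2+C'_M\Delta.$$
For fixed $M$ and small $\delta_0$ we have $v\le1/2$. Apply (16) with $t_0=0$, taking for $\nu$ the law $p$ conditioned on $\Omega_{3M}$. Here $D(\nu\|p)\le2v$ and $\int F\,d\nu\le2C_{3M}\Delta$. Thus

$$\delta^2\le Ce^{-M/12}\delta^2+C''_M\Delta,$$

with $C$ independent of $M$. Fix $M$ so that $Ce^{-M/12}\le1/2$. Then fix $\delta_0$ small enough for all the preceding steps, including $s^2\ge\max(L,M)$. This proves the theorem when $H(S)<\delta_0$.

For the remaining case we pass from local to global stability along a flow, an idea used in [18]. Put $S^{(a)}=S+\sqrt aZ'$, whose score at time $t$ is $m_{a+t}$. In the definition of $\Delta(S^{(a)})$, use the affine function that is optimal at the point $S$ and time $a+t$. This shows that $\Delta(S^{(a)})\le\Delta(S)$.

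The function $a\mapsto H(S^{(a)})$ is continuous on $[0,\infty)$. It tends to zero, because $D(p_a\|\phi_a)\le ES^2/(2a)$. If $H(S)\ge\delta_0$, it therefore takes the value $\delta_0/2$. Hence $\Delta(S)\ge c\delta_0^2/4$, and $H(S)^2\le2$ completes the proof. □

## IV. Examples

Three analytical examples show the limits of Theorem 1. The first two use rare Gaussian events, as in the counterexample of [19].

Let $\mathbf V$, after centering, have covariance $\boldsymbol\Sigma\preceq\mathbf I/2$. Let $\mathbf S$ equal $\mathbf V$ with probability $1-w$, and otherwise be drawn from $\mathcal N(\mathbf 0,[\mathbf I-(1-w)\boldsymbol\Sigma]/w)$. Then $\mathbf S$ has identity covariance. Revealing the mixture label changes any entropy by at most the binary entropy of $w$, and the rare component contributes $O(w\log(1/w))$. Thus, in the examples below, all the quantities of Section II converge as $w\to0$ to those computed from the entropies and Hellinger distances of $\mathbf V$. We work with these limits.

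*Example 1 (the order is optimal):* Let $P=1$, $N=2$ and $d_1=1$. Let $U$ have density $\phi(1+af)$, where $a>0$ is small and $f\ne0$ is smooth, compactly supported and orthogonal to $1,x,x^2$ in $L^2(\gamma)$. Taylor expansion gives $\psi(U)\asymp a^2$ and $J(U)-1=O(a^2)$. It also gives $H(U)\asymp a$, since $f\sqrt\phi$ is orthogonal to the tangent plane of the Gaussian family. Take

$$\mathbf V=\tfrac12\big[U,\ \rho U+\sqrt{1-\rho^2}Z\big]^T,\qquad0\le\rho\ll a^2.$$

Then $\varepsilon\asymp\rho^2$, $\theta\asymp a^2$, and $\psi_1$ is bounded.

Let $\mathbf G=[\cos\vartheta,-\sin\vartheta]$ with small $\vartheta>0$, so that $\mathcal M\asymp\vartheta^2$. The output has variance $(1-\rho\sin2\vartheta)/4$ and is distributed as a multiple of $U+\sqrt tZ$, with $t\le2\vartheta^2$. By (5) and Stam's inequality $J(U+\sqrt tZ)^{-1}\ge J(U)^{-1}+t$, this noise lowers the normalized negentropy by at most $t(J(U)-1)/2$. Hence

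$$\Psi(\mathbf G)-\Psi^*\ge\rho\vartheta/2-Ca^2\vartheta^2.$$

For $\rho=0$, this shows that the term $\theta\mathcal M$ in (4) has the optimal order. For $\rho>0$ and $\vartheta=\rho/(4Ca^2)$, it gives $\Psi(\mathbf G)-\Psi^*\ge c\varepsilon/\theta$ and $\mathcal M\ge c\varepsilon/\theta^2$. Thus the dependence terms in (4) and (15) have the optimal order too.

*Example 2 (the threshold $\kappa>0$ cannot be lowered):* Let $N=2P$ and $d_i=1$. Fix $0<q<1/2$ and an integer $K$ with $q+1/K<1/2$. Let $V_1,\dots,V_P$ be independent and uniform on $[0,1/2]$. For a large integer $n$, put $\zeta=n^{-2/3}$ and $L=\lfloor K\operatorname{frac}(n\zeta V_1)\rfloor$. Given the desired sources, let $R_1,\dots,R_P$ be independent and uniform on

$$\{x\in[0,1]:\operatorname{frac}(nx-L/K)\le q\}.$$

The cross-covariances are $O(1/n)$, so the covariance condition holds for large $n$. We have $\varepsilon\le\log K$. By the entropy power inequality, the smallest conditional entropy of a unit projection of $\mathbf R$ is $\log q$. Thus $\kappa=\log(2q)$, which is negative and can be arbitrarily close to zero.

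Symmetric orthonormalization of the rows defining $R_i-\zeta V_1$ gives outputs $Y_i=R_i-\zeta V_1+O(P\zeta^2)$. Modulo one, $nY_i$ lies in an interval of length $q+1/K+o(1)$ as $n\to\infty$. Hence $Y_i$ is supported on a set of measure $q+1/K+o(1)$, and $h(Y_i)<h(V_i)$.

Therefore $\Psi(\mathbf G)>\Psi^*$ although $\mathbf G\to[\mathbf 0,\mathbf I_P]$. The squared error tends to $2P$, while $\psi_1$, $H$, $\kappa$ and the bound on $\varepsilon$ do not depend on $P$.

*Example 3 (the index matters):* The theorem of [1] also covers the absolute kurtosis. Let $P=N=2$, and let $S_j$ be the normalization of $U_j+a\xi\sigma_j$. Here the $U_j$ are normalized uniform variables, the $\sigma_j$ are fair signs, and $\xi$ is Bernoulli with mean $4/a^4$, all independent.

The sources are uncorrelated, and they are independent given $\xi$. As $a\to\infty$, we have $\varepsilon\to0$ and $H\to H(U_1)>0$. However, the kurtosis of $g_1S_1+g_2S_2$ tends uniformly on the unit circle to

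$$\tfrac{14}5+\tfrac{92}5\,g_1^2g_2^2.$$

The maximizers of the kurtosis contrast thus tend to equal mixtures of both sources, so (15) has no analogue for this index. On the same sources, Corollary 1 shows that the ME maximizers tend to separating matrices.

## V. Conclusion

We have extended the contrast theorem of [1], for the ME index, to uncorrelated but dependent sources that satisfy a conditional negentropy gap. For bounded negentropies and a bounded ratio $d_1/d_P$, every matrix that scores at least as well as the exact extraction has squared error $O(\varepsilon/\theta^2)$, whatever the numbers of sources and outputs. This order and the threshold on the gap cannot be improved. The result concerns the exact contrast and does not exclude local maxima of lower value. We do not know whether the factor $1+\psi_1$ is necessary.
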